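# Persistent-Set Recovery in Client–Server Open Networks: The Optimal Horizon under a Memory Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a server must observe an open network of $N$ agents to identify its persistent core when it can carry only $S$ bits from one step to the next. Agents participate independently. At most $n$ of them are persistent, with activity probability at least $p$, and the others have activity probability at most $q<p$. The server knows $n,p,q$, has a clock and a random seed, and must recover the persistent set with probability $1-\rho$. We give a two-layer window-vote procedure that leaves well-classified agents unmonitored, and a lower bound that applies to every server. When the odds ratio of $p$ to $q$ is bounded, $\rho\le1/4$, and $S$ exceeds a constant multiple of the output size plus a polylogarithmic term, the two bounds agree up to constant factors. When the odds ratio tends to one, $\rho\to0$, and $S$ is of larger order than this floor, they agree in the leading constant, uniformly in $N$, $n$ and the participation level. In that regime, a core of linear size can be recovered at the optimal unconstrained horizon with the memory of $N/2$ window counters, and asymptotically no less.

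## I. Introduction

A server that aggregates data from intermittently available clients often needs to know which clients belong to the lasting core of the network. Dutta, Rajab, Vasconcelos and Anubi [1] formalized this task. An unknown subset $\mathcal X$ of the agents $\mathcal N=\{1,\dots,N\}$ is *persistent*, and the server must learn $\mathcal X$ from binary activity records before it can track the mean of these agents.

Their main theorem shows that voting over windows recovers $\mathcal X$ with probability $1-\rho$ after a horizon of order $(p-q)^{-2}\ln(N/\rho)$, where $p$ and $q$ separate the two activity levels. The theorem comes with no lower bound. Its procedure also keeps a window count and a vote tally for every agent at all times, which is costly when the transient pool is large.

We ask for the shortest horizon that any server with $S$ bits of memory can achieve. For $|\mathcal X|\le n$, put

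$$
\alpha=\ln\frac n\rho,\qquad \beta=\ln\frac N\rho,\qquad \gamma=p-q,\qquad \omega=\ln\frac{p(1-q)}{q(1-p)},
$$

$$
\kappa=\frac{\gamma^2}{2\max_{q\le u\le p}u(1-u)},\qquad b=\log_2\Big(2+\frac1\omega\Big).
$$

Here $\kappa$ measures the information in one observation, and $b$ is essentially the size of one window counter. The answer is $\mathsf T(\phi_S)$, where

$$
\mathsf T(\phi)=\frac1\kappa\Big(\frac\alpha\phi+\frac\beta{1-\phi}\Big),\qquad
\phi_S=\min\Big\{\frac S{Nb},\ \phi^\star\Big\},\qquad
\phi^\star=\frac{\sqrt\alpha}{\sqrt\alpha+\sqrt\beta}. \tag{1}
$$

More precisely, suppose that agents are independent and $\rho\le1/4$, and let $S_0=n\ln(eN/n)+\beta(\beta+b)$. Then (1) is correct up to constant factors when $\omega$ is bounded and $S/S_0$ exceeds an absolute constant. It is correct up to a factor $1+o(1)$ when $\omega\to0$, $\rho\to0$ and $S/S_0\to\infty$.

Without a memory limit, the problem is one of support recovery. The value $\mathsf T(\phi^\star)=(\sqrt\alpha+\sqrt\beta)^2/\kappa$ is the Bernoulli counterpart of a known Gaussian threshold [2], [3]. Our subject is its dependence on $S$.

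Inference with limited memory is surveyed in [4]. The closest results concern locating a biased coordinate in a stream. The bounds of Shamir [5], Steinhardt and Duchi [6], and Dagan and Shamir [7] lead to the order $N/\gamma^2$ for the product of horizon and memory, up to logarithmic factors and for probabilities near $1/2$. Recent work treats other planted structures and biased backgrounds [8], [9]. Braverman, Garg and Woodruff [10] showed that computing the majority of $t$ fair coins takes $\Omega(\log t)$ bits, and proved direct-sum versions; see also [11]. Our lower bound follows their idea of comparing the variance of a sum explained by the memory with the information that the memory holds about past inputs. To our knowledge, these works do not determine the horizon for exact recovery of a set as a joint function of $n$, $\rho$ and $S$.

Our procedure borrows from sequential analysis. Each vote comes from a truncated Wald test [12]. Pausing an agent while the evidence about it is favorable follows the on–off observation control of Banerjee and Veeravalli [13]. Sampling constraints in anomaly identification are studied in [14]. In our model the server sees every agent at every step, and it may encode what it sees in any way.

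The paper makes three contributions. First, we prove a finite-window recovery theorem under a hard memory limit, for all $0<q<p<1$ (Theorem 1). Second, for bounded $\omega$, we bound the evidence that any $S$-bit server can gather, even when participation is arbitrarily rare (Proposition 1). Third, we show that these bounds meet at (1) in the regimes stated above (Theorem 2).

## II. Problem Formulation and Identification Algorithm

*Activity model.* Fix $0<q<p<1$, $1\le n\le N$ and $0<\rho\le1/4$. At time $t=1,2,\dots$, agent $i$ has activity indicator $s_i(t)\sim\mathrm{Bernoulli}(p_i)$. All indicators are independent. A network is *admissible* if there is a set $\mathcal X$ with $|\mathcal X|\le n$ such that $p_i\ge p$ on $\mathcal X$ and $p_i\le q$ on $\mathcal Y=\mathcal N\setminus\mathcal X$. The choice $n=N$ expresses no prior knowledge of $|\mathcal X|$.

*Server model.* An *$S$-bit server* has a state $M_t$ with at most $2^S$ values, where $S\ge1$ is an integer. It starts from a fixed state, updates by $M_t=f_t(M_{t-1},s(t))$, and outputs a function $\widehat{\mathcal X}$ of $M_T$. The update and output maps are arbitrary. They may depend on $(N,n,p,q,\rho)$ and on a read-only random seed that is independent of the data.

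*Notation.* The symbols $c$, $c_\varepsilon$ and $c_\Omega$ denote positive constants that depend only on their subscripts and may change between lines. We write $\mathrm{kl}$ for the Bernoulli relative entropy.

If $q\le u\le u'\le p$, then $u'/u\in[1,e^\omega]$ and $(1-u')/(1-u)\in[e^{-\omega},1]$. Thus $u(1-u)$ varies by a factor of at most $e^\omega$ on $[q,p]$, and Taylor's theorem gives

$$
\kappa\frac{(u-u')^2}{\gamma^2}\le \mathrm{kl}(u,u')\le e^\omega\kappa\frac{(u-u')^2}{\gamma^2},\qquad u,u'\in[q,p]. \tag{2}
$$

We also use $\omega=\int_q^p\frac{du}{u(1-u)}\ge4\gamma$ and $2\gamma^2\le\kappa\le2\gamma$.

*Window-vote identification.* The procedure has an accuracy parameter $\varepsilon\in(0,1/10]$ and a duty cycle $\phi\in(0,1/2]$. Set

$$
d=\lceil\varepsilon^{-4}\rceil,\qquad w=\frac d{(1-\varepsilon)^2},\qquad W=\lceil w/\kappa\rceil,\qquad \ell=1+\lfloor\ln(N/n)\rfloor.
$$

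Time is divided into windows of length $W$. Let $\iota(1)=\ln\frac pq$ and $\iota(0)=\ln\frac{1-p}{1-q}$.

To form the vote of agent $i$ in window $r$, add up $\iota(s_i(t))$ over the window, stopping early if the sum leaves $(-w,w)$. Project the result onto $[-w,w]$ and call it $Y$. The *vote* $y_{i,r}$ is an integer nearest to $(1-\varepsilon)Y$. Votes are defined for all $(i,r)$, although the server computes only some of them.

> **Algorithm 1: Duty-Cycled Persistent-Set Estimator**
>
> 1. Draw independent uniform phases $\theta_i\in[0,1)$ from the seed. Put $k_i(r)=\lfloor\phi r+\theta_i\rfloor$, $\ I_i(r)=[-dk_i(r),\ \ell+dk_i(r)]$ and $C_i(0)=0$.
> 2. In window $r=1,\dots,R$, treat each agent $i$ as follows.
>    - If $C_i(r-1)$ is in the interior of $I_i(r)$, *monitor* the agent: compute $y_{i,r}$, and let $C_i(r)$ be the projection of $C_i(r-1)+y_{i,r}$ onto $I_i(r)$.
>    - Otherwise, put $C_i(r)=C_i(r-1)$.
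> 3. Output $\widehat{\mathcal X}(R)=\{i:C_i(R)\ge\ell\}$.

As in [1], $D(R)=|\widehat{\mathcal X}(R)\,\triangle\,\mathcal X|$ is the number of misclassified agents.

*Problem statement.* Let $T^\star$ be the least $T$ for which some $S$-bit server satisfies $\Pr(\widehat{\mathcal X}\ne\mathcal X)\le\rho$ on every admissible network. Section III bounds $T^\star$ from above, and Section IV bounds it from below.

## III. Phase I: Two-Layer Identification with Bounded Memory

### A. Layer 1: The Vote of One Window

The first lemma shows that a counter of about $b$ bits preserves nearly all the evidence in a window.

**Lemma 1 (One-window vote).** *Given the clock, a vote can be computed with at most $2w\cdot2^b$ states. Put $y=y_{i,r}$ for $i\in\mathcal Y$ and $y=-y_{i,r}$ for $i\in\mathcal X$. Then*

$$
\mathbb Ee^{\lambda y}\le e^{-\lambda(1-\lambda)d}\quad(0\le\lambda\le1),\qquad
\mathbb Ee^{\varepsilon(y+d)}\le\varepsilon^3. \tag{3}
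$$

*Proof.* At a given time, the running sum lies in a known arithmetic progression of spacing $\omega$. Together with the two stopped states, it needs at most $2w/\omega+3\le2w\cdot2^b$ states.

Let $\psi(\lambda)=\ln\big(q^{1-\lambda}p^\lambda+(1-q)^{1-\lambda}(1-p)^\lambda\big)$. Put $u=q^{1-\lambda}p^\lambda e^{-\psi(\lambda)}\in[q,p]$ and $x=(u-q)/\gamma$. By (2),

$$
-\psi(\lambda)=(1-\lambda)\mathrm{kl}(u,q)+\lambda\,\mathrm{kl}(u,p)
\ge\kappa\big[(1-\lambda)x^2+\lambda(1-x)^2\big]\ge\lambda(1-\lambda)\kappa.
$$

By monotonicity in $p_i$, it follows that

$$
\mathbb Ee^{\lambda\iota(s_i)}\le e^{-\lambda(1-\lambda)\kappa}\ \ (i\in\mathcal Y),\qquad
\mathbb Ee^{-\lambda\iota(s_i)}\le e^{-\lambda(1-\lambda)\kappa}\ \ (i\in\mathcal X). \tag{4}
$$

The two cases are now symmetric, so take $i\in\mathcal Y$. By (4) with $\lambda=1$ and Ville's inequality, the sum reaches $w$ with probability at most $e^{-w}$. Separating the lower exit, the upper exit and no exit gives

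$$
\mathbb Ee^{\lambda Y}\le e^{-\lambda w}+e^{-(1-\lambda)w}+e^{-\lambda(1-\lambda)w}\le3e^{-\lambda(1-\lambda)w}.
$$

For $\lambda\in[\varepsilon,1]$, apply this bound at $(1-\varepsilon)\lambda$. Rounding costs a factor of at most $e^{1/2}$, and $(1-\varepsilon)\varepsilon\lambda^2w\ge1/\varepsilon$. Hence

$$
\mathbb Ee^{\lambda y}\le5e^{-1/\varepsilon}e^{-\lambda(1-\lambda)(1-\varepsilon)w}\le\varepsilon^3e^{-\lambda(1-\lambda)d/(1-\varepsilon)}.
$$

This proves the first bound in (3) for $\lambda\ge\varepsilon$. At $\lambda=\varepsilon$ it gives the second. For $\lambda<\varepsilon$, Jensen's inequality gives $\mathbb Ee^{\lambda y}\le(\mathbb Ee^{\varepsilon y})^{\lambda/\varepsilon}\le e^{-\lambda d}$. ∎

### B. Layer 2: Aggregation between Moving Boundaries

Call agent $i$ *low*, *high* or *open* at $r$ according as $C_i(r)$ is the left endpoint, the right endpoint or an interior point of $I_i(r)$. Every agent is low at $0$. Two facts follow from the update rule.

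- An agent is monitored in window $r$ exactly when it was open at $r-1$ or $k_i(r)>k_i(r-1)$.
- If it is open at $r$, then it was monitored in window $r$ and $C_i(r)=C_i(r-1)+y_{i,r}$.

Let $\Delta_i(r)$ be the distance from $C_i(r)$ to the correct endpoint, which is the left one for $i\in\mathcal Y$ and the right one for $i\in\mathcal X$. Put $a_i(r)=a$ if $k_i$ last increased in window $r-a+1$, and $a_i(r)=\infty$ if it has not yet increased. Since $\theta_i$ is uniform, $\Pr(a_i(r)=a)\le\phi$ for each finite $a\ge1$.

**Lemma 2 (Few agents are misplaced or open).** *Conditionally on the phases,*

$$
\Pr(i\text{ high at }r)\le2e^{-\ell-dk_i(r)}\ \ (i\in\mathcal Y),\qquad
\Pr(i\text{ low at }r)\le2e^{-dk_i(r)}\ \ (i\in\mathcal X). \tag{5}
$$

*After averaging over the phases,*

$$
\sum_i\mathbb E\big[a_i(r)\Delta_i(r);\ i\text{ open at }r\big]\le\varepsilon\phi N. \tag{6}
$$

*Proof.* Fix the phases and drop the index $i$. In a monitored window,

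$$
e^{C(r)}\le e^{C(r-1)+y_r}+e^{-dk(r)}\mathbf 1\{\text{low at }r\}.
$$

For each value $k\ge1$, at most one monitored window ends low, and no window is monitored while $k=0$. For $i\in\mathcal Y$ we have $\mathbb Ee^{y_r}\le1$, so $\mathbb Ee^{C(r)}\le1+\sum_{k\ge1}e^{-dk}\le2$. The same argument at the right endpoint gives $\mathbb Ee^{-C(r)}\le2$ for $i\in\mathcal X$. Markov's inequality proves (5).

Let $\chi_i=\mathbf 1\{i\in\mathcal X\}$. At the wrong endpoint, $\Delta(r)=\ell+2dk(r)$. Therefore (5) and (3) give, respectively,

$$
\mathbb E[e^{\varepsilon\Delta(r)};\text{ not open at }r]\le3e^{\varepsilon\ell\chi_i},
$$

$$
\mathbb E[e^{\varepsilon\Delta(r)};\text{ open at }r]\le\varepsilon^3\,\mathbb E[e^{\varepsilon\Delta(r-1)};\text{ monitored in }r].
$$

By induction, $\mathbb Ee^{\varepsilon\Delta(r)}\le4e^{\varepsilon\ell\chi_i}$. Iterating the second inequality back to the last increase of $k$ yields

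$$
\mathbb E[e^{\varepsilon\Delta(r)};\text{ open at }r]\le4e^{\varepsilon\ell\chi_i}\varepsilon^{3a(r)}.
$$

Now $\Delta\le e^{\varepsilon\Delta}/\varepsilon$, and $\sum_ie^{\varepsilon\ell\chi_i}\le N+n(eN/n)^\varepsilon\le2.2N$. Averaging over the phases bounds the left side of (6) by $8.8\,\varepsilon^{-1}\phi N\sum_{a\ge1}a\varepsilon^{3a}\le\varepsilon\phi N$. ∎

We can now state the recovery guarantee. Put $b_\varepsilon=b+\log_2w+11$.

**Theorem 1 (Finite-window recovery with bounded memory).** *On every admissible network, Algorithm 1 has the following properties.*

1. *For every $R\ge1$,*
$$
\mathbb E[D(R)]\le8e^d(\phi R+2)\,n^{1-\phi}N^\phi\,e^{-\phi(1-\phi)dR}. \tag{7}
$$

2. *There is an $R_0$, independent of the network, such that $\Pr(D(R)=0)\ge1-\rho/2$ for each $R\ge R_0$, and*
$$
R_0W\le(1+4\varepsilon+c_\varepsilon/\alpha)\,\mathsf T(\phi). \tag{8}
$$

3. *Suppose that $S\ge c_\varepsilon S_0$ for a sufficiently large $c_\varepsilon$, and that $\phi=\min\{\phi^\star,(1-4\varepsilon)S/(Nb_\varepsilon)\}$. Then an $S$-bit server can run the first $R_0$ windows, except on an event of probability at most $\rho/2$. Consequently, $T^\star\le R_0W$.*

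*Proof.* **Part 1.** Fix the phases and put $g=\phi(1-\phi)d$. For $i\in\mathcal Y$, define

$$
\Psi(x)=\min\{e^{\phi(x-\ell)},\ e^{(1-\phi)(x-\ell)}\}.
$$

By (3), $\mathbb E\Psi(x+y_{i,r})\le e^{-g}\Psi(x)$. A misclassification implies $\Psi(C_i(R))\ge1$. With $k=k_i(r)\ge\phi r-1$, (5) gives

$$
\mathbb E[\Psi(C_i(r));\text{ not open at }r]
\le e^{-(1-\phi)(\ell+dk)}+2e^{-\ell-dk}e^{\phi dk}
\le3e^{d-(1-\phi)\ell-gr}.
$$

Let $r\le R$ be the last index at which the agent is not open. Either $r=R$ or $k_i(r+1)>k_i(r)$, so $r$ belongs to a fixed set of at most $\phi R+2$ indices. Moreover, $C_i(R)=C_i(r)+y_{i,r+1}+\dots+y_{i,R}$. Summing over the possible $r$ bounds the misclassification probability by

$$
3(\phi R+2)e^{d-(1-\phi)\ell-gR}.
$$

For $i\in\mathcal X$, use $\Psi(x)=\min\{e^{\phi(\ell-x)},e^{(1-\phi)(\ell-x)}\}$ instead. Then

$$
\mathbb E[\Psi(C_i(r));\text{ not open at }r]
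\le e^{-(1-\phi)dk}+2e^{-dk}e^{\phi(\ell+dk)}\le3e^{d+\phi\ell-gr},
$$

and the misclassification probability is at most $3(\phi R+2)e^{d+\phi\ell-gR}$. Since $N/n<e^\ell\le eN/n$,

$$
ne^{\phi\ell}+Ne^{-(1-\phi)\ell}\le(1+\sqrt e)\,n^{1-\phi}N^\phi.
$$

Summing over the agents proves (7).

**Part 2.** Put $\alpha_\phi=(1-\phi)\alpha+\phi\beta\ge\alpha$ and $x=gR\ge\phi R$. The right side of (7) is at most $8\rho e^d(x+2)e^{\alpha_\phi-x}$. This is at most $\rho/2$ once $x\ge(1+\varepsilon)\alpha_\phi+c_\varepsilon$. Let $R_0$ be the least integer meeting that condition, and apply Markov's inequality. Bound (8) follows from

$$
\mathsf T(\phi)=\frac{\alpha_\phi}{\kappa\phi(1-\phi)},\qquad W\le\frac{w+2}\kappa,\qquad (1+\varepsilon)\frac{w+2}d\le1+4\varepsilon.
$$

**Part 3.** During window $r+1$, the state of agent $i$ consists of $C_i(r)$ and, if it is monitored, its counter. Let $\Delta_i'\le\Delta_i(r)$ be its distance to the nearer endpoint, and write $a_i=a_i(r)$. Assign to this state the length

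$$
\begin{aligned}
\mathrm{len}_i={}&\ell\log_2e\cdot\mathbf 1\{\text{high}\}+2\log_2(a_i\Delta_i')\,\mathbf 1\{\text{open}\}\\
&+\big(b+\log_2(2w)\big)\mathbf 1\{\text{monitored in }r+1\}+\log_2\big(1+e^{-\ell}+4a_i^{-2}\big).
\end{aligned}
$$

This length is determined by the state, the clock and the phase. Since $2\sum_{j\ge1}j^{-2}<4$, the sum of $2^{-\mathrm{len}_i}$ over the possible states of agent $i$ is at most one. Hence at most $2^{S-1}$ joint states satisfy $\sum_i\mathrm{len}_i\le S-1$. The server stores the index of the joint state in this list. If the joint state leaves the list, the server enters a permanent failure state.

By Lemma 2, the expected number of high agents is at most $n+2Ne^{-\ell}\le3n$, and the expected number of monitored agents is at most $(1+\varepsilon)\phi N$. The second term of $\mathrm{len}_i$ contributes at most $2\varepsilon\phi N$ in total. Since $\mathbb Ea_i^{-2}\le\pi^2\phi/6$, the last term contributes at most $1.5n+9.5\phi N$. Thus

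$$
\mathbb E\sum_i\mathrm{len}_i\le(1+\varepsilon)\phi Nb_\varepsilon+6n\ell\le(1-2\varepsilon)S
$$

when $S/S_0$ is large enough.

In that case also $\phi\ge1/(2N\beta)$ and $R_0\le c_\varepsilon\beta/\phi$, so $\ln(R_0+1)\le c_\varepsilon\beta$. The lengths are therefore independent random variables in $[0,c_\varepsilon(\beta+b)]$. Bernstein's inequality gives

$$
\Pr\Big(\sum_i\mathrm{len}_i>S-1\Big)\le\exp\Big(-\frac S{c_\varepsilon(\beta+b)}\Big)\le\frac\rho{2(R_0+1)},
$$

again for large enough $S/S_0$. A union bound over $r=0,\dots,R_0$ completes the proof. ∎

**Remark 1 (Interpretation).** The boundaries of an agent move about once every $1/\phi$ windows, and one vote usually returns it to its boundary. Only about $\phi N$ counters are therefore in use at a time. An agent with atypical votes stays open and is monitored continuously. Parts 1 and 2 treat each agent separately, so, like the recovery theorem of [1], they do not need independence across agents. Part 3 does.

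## IV. Phase I: Limits for Every Server

For $A\subseteq\mathcal N$, let $P_A$ be the law with $p_i=p$ on $A$ and $p_i=q$ elsewhere. We first bound what the memory retains about activity counts. We then convert this into a bound on relative entropy, and finally into a bound on the horizon.

### A. What the Memory Retains about the Counts

Fix $A$, the seed and the initial state, and work under $P_A$. Vectors are indexed by $i\notin A$, and $\|X\|^2=\mathbb E\sum_iX_i^2$. Put

$$
\sigma^2=q(1-q),\qquad h=S\ln2,\qquad \Sigma_i(t)=\sum_{u\le t}(s_i(u)-q),\qquad Z(t)=\mathbb E[\Sigma(t)\mid M_t].
$$

For $u\le t$, the state $M_t$ is conditionally independent of the first $u$ inputs given $M_u$. Hence

$$
\mathbb E[\Sigma(u)\mid M_u,M_t]=Z(u),\qquad Z_i(t)=\mathbb E[Z_i(t-1)+s_i(t)-q\mid M_t]. \tag{9}
$$

When participation is rare, the counts have Poisson tails, and the usual sub-Gaussian information bound fails. The next lemma restores it up to a small remainder, using the memory limit at the intermediate times.

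**Lemma 3 (Short blocks).** *Let $v\ge1$, $t\sigma^2\le v$ and $\Gamma\ge2$. If a finite random variable $U$ is conditionally independent of $\Sigma(t)$ given $M_t$, then*

$$
\|\mathbb E[\Sigma(t)\mid U]\|^2\le2(v+2\Gamma)\,I(\Sigma(t);U)+c\,v^2h\,e^{-\Gamma/\sqrt v}.
$$

*Proof.* Bernstein's bound gives $\ln\mathbb Ee^{\lambda\Sigma_i(t)}\le v\lambda^2/(2(1-|\lambda|))$ for $|\lambda|<1$. Let $\mu=\mathbb E[\Sigma(t)\mid U]$. Apply the Donsker–Varadhan inequality to the law of $\Sigma_i(t)$ given $U$, with $\lambda=\mu_i/(v+|\mu_i|)$. Since the coordinates of $\Sigma(t)$ are independent,

$$
\sum_i\mathbb E\frac{\mu_i^2}{v+|\mu_i|}\le2\sum_iI(\Sigma_i(t);U)\le2I(\Sigma(t);U). \tag{10}
$$

Applying (10) at a time $u\le t$ with $U=M_u$ shows that $\sum_i\Pr(|Z_i(u)|>1)\le4vh$.

Consider the convex $C^1$ function $\Phi(x)=\cosh\big((|x|-2)_+/\sqrt v\big)-1$. For almost every $x'$ with $|x'-x|\le1$,

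$$
\Phi''(x')\le\frac ev\big(\Phi(x)+\mathbf 1\{|x|>1\}\big).
$$

Let $f(u)=\sum_i\mathbb E\Phi(Z_i(u))$. By (9), Jensen's inequality and Taylor's formula,

$$
f(u)\le f(u-1)+\frac{2\sigma^2}v\big(f(u-1)+4vh\big).
$$

Since $f(0)=0$, we get $f(t)\le4e^2vh$. Also $\Phi(x)\ge e^{(\Gamma-2)/\sqrt v}(|x|-\Gamma)_+^2/(4v)$. By hypothesis $\mu=\mathbb E[Z(t)\mid U]$, so another use of Jensen's inequality gives

$$
\sum_i\mathbb E(|\mu_i|-\Gamma)_+^2\le c\,v^2h\,e^{-\Gamma/\sqrt v}.
$$

Combine this with (10) and the inequality $x^2\le(v+2\Gamma)\frac{x^2}{v+|x|}+4(|x|-\Gamma)_+^2$. ∎

Over long blocks the memory loses a further logarithmic factor. The following is a form of the information–variance tradeoff of [10], with the constant and the uniformity in $q$ that we need.

**Lemma 4 (Long blocks).** *Let $t\le B$ and $V=B\sigma^2$. If $V\le2$, then $\|Z(t)\|^2\le cS$. As $V\to\infty$,*

$$
\|Z(t)\|^2\le(2+o(1))\frac{SV}{\log_2V},
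$$

*where the $o(1)$ term depends only on $V$.*

*Proof.* The first claim is Lemma 3 with $v=\Gamma=2$ and $U=M_t$.

For the second, freeze the state after time $t$, so that $Z$ is constant from then on. Put $v=\ln^6V$ and $\Gamma=\ln^5V$. Cut time into blocks of length $t_0=\lfloor v/\sigma^2\rfloor$, and set

$$
L=\lceil B/t_0\rceil=(1+o(1))V/v,\qquad G=\lceil L/\ln L\rceil.
$$

Let $\Sigma_k$, $Z_k$, $M_{[k]}$ and $\mathcal F_k$ denote the count vector, its estimate, the state and the input history at time $kt_0$. For $k\le0$, take $\Sigma_k=Z_k=0$ and $\mathcal F_k$ trivial. Write $X_k=\Sigma_k-\Sigma_{k-1}$ and $J_k=\|Z_k\|^2$. Then $J_k=\|Z(t)\|^2$ for $k\ge L$.

Fix $k\ge1$. For $1\le a\le G$, define

$$
\mu_a=\mathbb E[X_{k-a+1}\mid\mathcal F_{k-a},M_{[k]}],\qquad \Xi_a=\mathbb E\langle Z_k,\Sigma_k-\Sigma_{k-a}\rangle,\qquad \Xi_0=0.
$$

The chain rule gives $\sum_{j\le k}I(X_j;M_{[k]}\mid\mathcal F_{j-1})\le h$. Apply Lemma 3 to each block, conditionally on the history before it, with $U=M_{[k]}$. This yields

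$$
\sum_{a=1}^G\|\mu_a\|^2\le2(v+2\Gamma)h+cGv^2he^{-\ln^2V}=(2+o(1))vh. \tag{11}
$$

Next, $X_{k-a+1}$ is centered and independent of $Z_{k-a}$, and (9) gives $\mathbb E\langle Z_k,Z_{k-a}\rangle=J_k-\Xi_a$. Therefore

$$
\mathbb E\langle Z_k-Z_{k-a},\mu_a\rangle=\Xi_a-\Xi_{a-1},\qquad
\|Z_k-Z_{k-a}\|^2=2\Xi_a-(J_k-J_{k-a}). \tag{12}
$$

Define $u_1=1/2$ and $u_{a+1}=u_a-u_a^2$. Then $u_a\to0$ and $1/u_{a+1}-1/u_a\to1$, so $au_a\to1$. Expanding $\|\mu_a-u_a(Z_k-Z_{k-a})\|^2\ge0$ with (12) gives

$$
\|\mu_a\|^2\ge2u_{a+1}\Xi_a-2u_a\Xi_{a-1}+u_a^2(J_k-J_{k-a}).
$$

The terms in $\Xi$ telescope, and $2\Xi_G\ge J_k-J_{k-G}$ by (12). With (11), we obtain

$$
(2+o(1))vh\ge u_{G+1}(J_k-J_{k-G})+\sum_{a=1}^Gu_a^2(J_k-J_{k-a}).
$$

Sum over $k=1,\dots,L+G$. For each $a\le G$, the differences $J_k-J_{k-a}$ add up to $aJ_L$. Hence

$$
(2+o(1))vh(L+G)\ge J_L\sum_{a\le G}au_a^2=(1+o(1))J_L\ln V.
$$

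Since $v(L+G)=(1+o(1))V$ and $h=S\ln2$, the claim follows. ∎

### B. From Counts to Evidence

Write $A+i=A\cup\{i\}$. Let $K_{A,i}(t)$ be the relative entropy of the law of $M_t$ under $P_A$ with respect to its law under $P_{A+i}$, computed for each seed and then averaged.

**Proposition 1 (Evidence budget).** *For every $S$-bit server, every $A$ and every $t$,*

$$
\sum_{i\notin A}K_{A,i}(t)\le c_\Omega\,\frac Sb\,(\kappa t+1)\qquad\text{if }\omega\le\Omega. \tag{13}
$$

*As $\omega\to0$, the constant can be replaced by $1+o(1)$, uniformly in all other parameters.*

*Proof.* Fix the seed, and consider $B$ steps from a fixed state. Put $V=B\sigma^2$, $\xi=\gamma/\sigma^2$ and $J=\max_{t\le B}\|Z(t)\|^2$. The estimates in Section II give

$$
e^{-\omega}\omega\le\xi\le e^\omega\omega,\qquad 2\kappa B\le\xi^2V\le2e^\omega\kappa B.
$$

The one-step likelihood ratio of $P_{A+i}$ to $P_A$ is $1+e_i(t)\ge e^{-\omega}$, where $e_i(t)=\xi(s_i(t)-q)$. The likelihood ratio $\Lambda_i(t)$ of the state therefore satisfies

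$$
\Lambda_i(0)=1,\qquad \Lambda_i(t)=\mathbb E[\Lambda_i(t-1)(1+e_i(t))\mid M_t]. \tag{14}
$$

By (9) and (14), the remainder $H_i=\Lambda_i-1-\xi Z_i$ obeys

$$
H_i(t)=\mathbb E\big[H_i(t-1)+(\Lambda_i(t-1)-1)e_i(t)\mid M_t\big].
$$

The two summands are orthogonal, so $\|H(t)\|^2\le\xi^2\sigma^2\sum_{u<t}\|\Lambda(u)-1\|^2$. For $\zeta\in(0,1)$, Young's inequality gives $\|\Lambda(t)-1\|^2\le(1+\zeta)\xi^2J+(2/\zeta)\|H(t)\|^2$. By Grönwall's inequality,

$$
\max_{t\le B}\|\Lambda(t)-1\|^2\le(1+\zeta)e^{2\xi^2V/\zeta}\xi^2J. \tag{15}
$$

We have $K_{A,i}(B)=\mathbb EF(\Lambda_i(B))$ with $F(x)=x-1-\ln x$. Put $z=(1-\zeta)e^{-\omega}$ and $F_z(x)=F(x/z)\mathbf 1\{x<z\}$. Both $F_z$ and $F-F_z$ are convex, and comparing second derivatives gives

$$
F(x)-F_z(x)\le\frac{(x-1)^2}{2z^2}.
$$

For every $x>0$, convexity of $F-F_z$ also gives

$$
\mathbb EF_z(x(1+e_i))-F_z(x)\le\mathbb EF(x(1+e_i))-F(x)=\mathrm{kl}(q,p).
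$$

The left side is zero when $x\ge1-\zeta$. Thus (14) and Jensen's inequality yield

$$
\mathbb EF_z(\Lambda_i(B))\le e^\omega\kappa\sum_{t<B}\Pr(\Lambda_i(t)<1-\zeta).
$$

Using Chebyshev's inequality and (15), we conclude that

$$
\sum_{i\notin A}K_{A,i}(B)\le\Big(\frac{e^{2\omega}}{2(1-\zeta)^2}+\frac{e^\omega\kappa B}{\zeta^2}\Big)(1+\zeta)e^{2\xi^2V/\zeta}\,\xi^2J. \tag{16}
$$

As $\omega\to0$, choose $B=\lceil(\omega^2b\sigma^2)^{-1}\rceil$ and $\zeta=b^{-1/3}$. Then $\xi^2V=(1+o(1))/b$ and $\log_2V=(2+o(1))b$. By Lemma 4, (16) is at most $(1+o(1))\kappa BS/b$, and $\kappa B\le1$ eventually.

If instead $\omega$ lies between a fixed positive constant and $\Omega$, choose $B=\lceil\sigma^{-2}\rceil$ and $\zeta=1/2$. Now $1\le V\le2$, and both $b$ and $\kappa B$ are bounded. By Lemma 4, (16) is at most $c_\Omega\kappa BS/b$.

For general $t$, freeze the server after time $t$. Apply data processing and the chain rule to the Markov chain $M_B,M_{2B},\dots,M_{\lceil t/B\rceil B}$. Each transition obeys the bound just proved, whatever its starting state. Since $\lceil t/B\rceil B\le t+B$, both claims follow. ∎

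### C. The Optimal Horizon

**Theorem 2 (Optimal sample complexity under a memory budget).** *In the model of Section II, the following statements hold.*

1. *There is an absolute constant $c$ such that $T^\star\le c\,\mathsf T(\phi_S)$ whenever $S\ge cS_0$.*
2. *If $\omega\le\Omega$, then $T^\star\ge\mathsf T(\phi_S)/c_\Omega$ for every $S$.*
3. *Along any sequence of parameters with $\omega\to0$, $\rho\to0$ and $S/S_0\to\infty$,*
$$
T^\star=\frac{1+o(1)}\kappa\left(\frac{\ln(n/\rho)}{\phi_S}+\frac{\ln(N/\rho)}{1-\phi_S}\right). \tag{17}
$$
*The lower bound in (17) needs no condition on $S$.*

*Proof.* **Upper bounds.** The duty cycle in part 3 of Theorem 1 satisfies $(1-4\varepsilon)(b/b_\varepsilon)\phi_S\le\phi\le\phi_S$. Hence

$$
T^\star\le\frac{1+4\varepsilon+c_\varepsilon/\alpha}{1-4\varepsilon}\cdot\frac{b_\varepsilon}b\,\mathsf T(\phi_S).
$$

Taking $\varepsilon=1/10$ proves part 1, because $\alpha,b\ge1$. In part 3, both $\alpha$ and $b$ tend to infinity. Passing to the limit and then letting $\varepsilon\to0$ gives the upper bound in (17).

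**A counting bound.** Consider a server with horizon $T$ and error at most $\rho$. For $0\le k<n$, draw a uniform $k$-subset $A$ and a uniform $i\notin A$, and write $\operatorname{avg}$ for the average over $(A,i)$. Given the set $A+i$, the $k+1$ possible values of $A$ are distinct wrong outputs. Thus

$$
\operatorname{avg}P_{A+i}(\widehat{\mathcal X}=A)\le\frac\rho{k+1}. \tag{18}
$$

We use $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$. This is at least $\frac14\ln(1/y)$ when $x\ge3/4$ and $y\le1/4$.

**Part 2.** Some $i$ satisfies $P_\emptyset(\widehat{\mathcal X}=\{i\})\le\rho/N$, whereas $P_{\{i\}}(\widehat{\mathcal X}=\{i\})\ge3/4$. Data processing gives

$$
e^\omega\kappa T\ge T\,\mathrm{kl}(p,q)\ge\beta/4.
$$

In particular, $\kappa T+1\le c_\Omega\kappa T$.

Now take $k=\lceil n/2\rceil-1$. By (18), data processing and joint convexity of $\mathrm{kl}$,

$$
\operatorname{avg}K_{A,i}(T)\ge\tfrac14\ln\frac{k+1}\rho\ge\frac\alpha8.
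$$

Since $N-k\ge N/2$, Proposition 1 gives $\alpha Nb/S\le c_\Omega\kappa T$. Part 2 follows because $\kappa\mathsf T(\phi_S)\le4\beta+\alpha Nb/S$.

**Lower bound in part 3.** Write $\phi=\phi_S$. Suppose that $T\le(1-\varepsilon)\mathsf T(\phi)$ along a subsequence, for a fixed $\varepsilon\in(0,1)$. Put

$$
x=\alpha-\frac{\phi^2\beta}{(1-\phi)^2}\in[0,\alpha],\qquad
t_1=\Big\lceil\frac{(1-\varepsilon)x}{\kappa\phi}\Big\rceil,\qquad
t_2=\Big\lceil\frac{(1-\varepsilon)\beta}{\kappa(1-\phi)^2}\Big\rceil.
$$

Since $x/\phi+\beta/(1-\phi)^2=\kappa\mathsf T(\phi)$, we have $t_1+t_2\ge T$. By freezing the server, we may assume equality. Note also that $\kappa\le\omega/2\to0$.

Take $k=\lceil n/\alpha\rceil-1$ and $m=N-k=(1-o(1))N$. Let $Q_{A,i}$ agree with $P_A$, except that agent $i$ has activity probability $u=p-\phi\gamma$ during the last $t_2$ steps. We show that the server outputs $A$ under this law, although it has too little evidence to exclude $A+i$.

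Let $L_i=dQ_{A,i}/dP_A$. Under $Q_{A,i}$, the variable $\ln L_i$ has mean $t_2\mathrm{kl}(u,q)\le(1-\varepsilon+o(1))\beta$ by (2). Its variance is at most $t_2u(1-u)\omega^2=O(\beta)$. With $\Gamma=e^{(1-\varepsilon/2)\beta}$, Chebyshev's inequality gives $Q_{A,i}(L_i>\Gamma)=o(1)$.

Under $P_A$, the variables $L_i\mathbf 1\{L_i\le\Gamma\}$, $i\notin A$, are independent. Their average has mean at most $1$ and variance at most $\Gamma/m$. The Cauchy–Schwarz inequality therefore gives

$$
\frac1m\sum_{i\notin A}Q_{A,i}(\widehat{\mathcal X}\ne A)\le o(1)+\rho+\sqrt{\rho\Gamma/m}=o(1), \tag{19}
$$

where we used $\rho\Gamma/m=(N/m)e^{-\varepsilon\beta/2}$.

The output is a function of the seed, the state $M_{t_1}$ and the last $t_2$ inputs. The relative entropy of these variables under $Q_{A,i}$ with respect to $P_{A+i}$ equals $K_{A,i}(t_1)+t_2\mathrm{kl}(u,p)$. By (18), (19), data processing and convexity,

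$$
\operatorname{avg}K_{A,i}(t_1)+t_2\mathrm{kl}(u,p)\ge(1-o(1))\ln\frac{k+1}\rho-\ln2\ge(1-o(1))\alpha. \tag{20}
$$

If $\phi=\phi^\star$, then $x=t_1=0$ and the first term vanishes. Otherwise $\phi=S/(Nb)$, and Proposition 1 gives

$$
\operatorname{avg}K_{A,i}(t_1)\le(1+o(1))\phi(\kappa t_1+1)\le(1-\varepsilon)x+o(\alpha).
$$

In both cases, (2) gives $t_2\mathrm{kl}(u,p)\le(1-\varepsilon)(\alpha-x)+o(\alpha)$. The left side of (20) is thus at most $(1-\varepsilon+o(1))\alpha$, a contradiction. ∎

**Remark 2 (Interpretation).** Consider the regime of part 3. If $n/N$ is bounded away from zero, then $\alpha/\beta\to1$, and (17) becomes

$$
T^\star=(1+o(1))\frac{\ln(N/\rho)}{\kappa\,\phi(1-\phi)},\qquad \phi=\min\Big\{\frac S{Nb},\frac12\Big\}.
$$

The unconstrained horizon is then attained to first order if and only if $S\ge(\frac12-o(1))Nb$. This threshold depends on $p$ and $q$ only through their odds ratio. Rarer participation at the same odds ratio lengthens the horizon but requires no additional memory.

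**Remark 3 (The memory floor).** For each seed, a server has at most $2^S$ outputs. Recovery therefore requires $2^S\ge\frac34\sum_{j\le n}\binom Nj$, so the term $n\ln(eN/n)$ in $S_0$ is necessary up to a constant. We do not claim that the term $\beta(\beta+b)$ is necessary.

## V. Phase II: Mean Tracking after Recovery

The tracking analysis of [1] uses Phase I only through the event $\widehat{\mathcal X}=\mathcal X$, so it applies from the horizon obtained above.

Freeze $\widehat{\mathcal X}$, and number by $j=0,1,\dots$ the later times at which one of its members is active. Let $\tilde x(j)$ be the mean value reported by its active members, and update

$$
\hat x_{j+1}=(1-\eta)\hat x_j+\eta\,\tilde x(j),\qquad \eta\in(0,1].
$$

On the recovery event, $\tilde x(j)$ is the active persistent mean $x_a^\star(j)$. If that mean changes by at most $\nu$ between updates, then $e_j=\hat x_j-x_a^\star(j)$ satisfies $|e_{j+1}|\le(1-\eta)|e_j|+\nu$. With probability at least $1-\rho$, therefore,

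$$
|e_j|\le(1-\eta)^j|e_0|+\nu/\eta\qquad\text{for all }j.
$$

This phase stores only the frozen $S$-bit state and the scalar $\hat x_j$.

## VI. Numerical Comparison

We compare the guarantees by evaluating their formulas; no simulation is involved. Take $n=N$, and identify $p$ and $q$ with the two participation thresholds of [1].

For a one-window error $\delta\in(0,1/2)$, the recovery theorem of [1] uses windows of length $2\gamma^{-2}\ln(1/\delta)$. It requires at least $\beta/(2(1/2-\delta)^2)$ of them. Its horizon thus satisfies

$$
T_0\ge\frac{\ln(1/\delta)}{(1/2-\delta)^2}\cdot\frac\beta{\gamma^2}\ge\frac{14\beta}{\gamma^2}\ge\frac{28\beta}\kappa,
$$

since the first factor has minimum about $14.3$. Its counts and tallies, stored as plain integers, occupy at least $N\log_2T_0$ bits. This exceeds $2Nb$ for small $\omega$.

The table gives first-order values in the regime of Theorem 2, part 3.

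| Procedure | Memory divided by $Nb$ | Horizon divided by $\beta/\kappa$ |
|---|---|---|
| Guarantee of [1] | at least $2$ | at least $28$ |
| Best server with unlimited memory | unlimited | $4$ |
| Algorithm 1 | $1/2$ | $4$ |
| Algorithm 1 | $1/4$ | $5.33$ |
| Algorithm 1 | $1/10$ | $11.1$ |
| Algorithm 1 | $1/25$ | $26.0$ |

Each row for Algorithm 1 is optimal for its memory. With unlimited memory, the horizon $4\beta/\kappa$ already follows by thresholding total counts and applying (4) with $\lambda=1/2$. What Theorem 2 adds is the least memory that achieves this horizon, and the optimal horizon below that level.

These comparisons are asymptotic. The constants in Theorem 1 are large, and we do not claim that Algorithm 1, as tuned here, is faster on the 100-agent example of [1].

## VII. Conclusion

We determined the time needed to recover the persistent agents of an open network as a function of the server's memory, for independent participation and memory above the floor $S_0$. The characterization holds up to constants for bounded odds ratios. Its leading constant is exact when the odds ratio tends to one, the error probability tends to zero and $S/S_0\to\infty$. The exact constant at a fixed odds ratio, the behavior at unbounded odds ratios, and hard memory limits under dependence across agents remain open.
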